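\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\IMD}{\mathrm{IMD}}
\newcommand{\Vote}{\mathrm{Vote}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\fe}{f_{\mathrm e}}
\newcommand{\fo}{f_{\mathrm o}}
\newcommand{\head}[1]{\bigskip\centerline{\textbf{#1}}\nopagebreak\medskip}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\title{\textbf{The Price of a Monotone Mean Error\\
in Convex Stochastic Optimization on a Unit Ball}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

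\begin{abstract}
The aim is to find out when the mean error of a stochastic convex optimization
method, and not only a bound on it, can be nonincreasing at every step on every
problem. For the unit ball of any norm in $\RR^N$, with stochastic subgradients
bounded by one in the dual norm, the minimax error of such methods after $t$
samples is found up to an absolute factor. It is determined by the number of
vertices needed to approximate the ball by an inscribed polytope. For the
Euclidean ball it has order $\min\{1,\sqrt{N/t}\}$, against $1/\sqrt t$ without
monotonicity. For the $\ell_1$ ball it has order $\min\{1,\sqrt{\ln(2N)/t}\}$.
For a given horizon, the rate is attained by a randomized algorithm built on
inertial mirror descent, whose estimates differ from its query points. Without a
horizon, the upper bound acquires a term of order $\sqrt{\ln\ln t/t}$. On the
Euclidean ball, a method with a dimension-free $1/\sqrt t$ rate needs order $N$
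samples before it can become monotone. If only the second moment of the
subgradients is bounded, no method that is monotone from a fixed time on
converges on all problems.
\end{abstract}

\head{1. The idea of monotone descent in the mean}

For smooth convex functions $f$ and $W$, continuous mirror descent \cite{NY},
\[
\dot\zeta=-\nabla f(x),\qquad x=\nabla W(\zeta),
\]
never increases the objective, because
$\frac{d}{dt}f(x)=-\langle\nabla f(x),\nabla^2W(\zeta)\nabla f(x)\rangle$.
This property is lost when time is discrete and subgradients are noisy. Nazin's
inertial mirror descent (IMD) \cite{Nazin} restores a part of it. The mean error
of its current point, with no further averaging, has a bound that decreases like
$t^{-1/2}$. We ask whether a method of comparable accuracy can make the mean
error itself decrease:
\begin{equation}\label{mono}
\E f(x_{t+1})\le\E f(x_t)\quad\text{for every $t$ and every problem.}
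\end{equation}

The obstacle appears when the data are pure noise. Let the losses be linear with
zero mean slope, and add a convex loss $h$ that occurs with vanishing
probability. The method almost never sees $h$, yet the objective is now a
constant plus a positive multiple of $h$. So \eqref{mono} forces
$\E h(x_t)\le\E h(x_0)$. Take $h$ to be zero outside a cap of the feasible set.
Then, under pure noise, $x_t$ cannot go deep into the cap much more often than
$x_0$ lies in it. If $x_0$ lies there with probability $p$, the method needs
about $\theta^{-2}\ln(1/p)$ samples before it can follow a slope $\theta$ into
the cap. Thus $x_0$ has to be random and to give every cap a fair probability.
A polytope with few vertices allows this. A round body of high dimension does
not.

For a unit ball, bounded subgradients and a given horizon, this turns out to be
the only obstacle. Our algorithm starts from a mixture of the centre and the
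vertices of inscribed polytopes. It has two sources of guaranteed decrease:
moving probability from the vertices to the centre, and choosing between
opposite vertices by a longer majority vote. They pay for the rare cases in
which a run of IMD is accepted by mistake. Once the initial error becomes
statistically visible, the algorithm gives up its initial distribution
gradually, and this pays for the irregularities of IMD.

\begin{remark}\rm
Methods with a decreasing error bound for the whole sequence of query points
were called quasi-monotone by Nesterov and Shikhman \cite{NS}; see also
\cite{Nazin,Cut} and, for methods without inertia, \cite{KS}. These works do not
give \eqref{mono}. For finitely many actions, \eqref{mono} holds for the
absolutely expedient automata of \cite{LT}. In learning theory, monotonicity of
the mean risk was asked for in \cite{DGL,VML}. Pestov \cite{Pestov} obtained a
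consistent monotone classifier. Bousquet et al.\ \cite{BDK} showed that every
classification rule can be made monotone with essentially no loss of accuracy,
by a construction tied to the zero--one loss. For general bounded losses,
Mhammedi \cite{Mh} obtained monotonicity with high probability. We know of no
earlier minimax rate under \eqref{mono} for convex problems.
\end{remark}

\begin{remark}\rm
Growing stages, a test on fresh data, symmetrization of the candidate and a
deliberately retained error are devices from \cite{Pestov,BDK}. In
classification, a symmetrized candidate has a known risk. For a convex loss it
does not, and the polytopes serve to control it. Our lower bound is akin to the
packing argument of differential privacy \cite{HT}. The passage from caps to
vertices uses $\varepsilon$-nets as in \cite{Nas}, and the mechanism of
Theorem~\ref{th:moment} goes back to \cite{BS,Hoe}.
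\end{remark}

\head{2. Stochastic problem and monotone methods}

Let $X$ be the closed unit ball of a norm $\|\cdot\|$ in $\RR^N$, and let
$\|\cdot\|_*$ be the dual norm. The problem is
\begin{equation}\label{problem}
f(x)=\E\,Q(x,Z)\to\min_{x\in X},
\end{equation}
where the loss $Q(\cdot,z):X\to\RR_+$ is convex and the law of $Z$ is unknown.
The objective is finite and its minimum is $f^*$. The samples $Z_1,Z_2,\dots$
are independent copies of $Z$, and $u_i(x)=\nabla_xQ(x,Z_i)$ is a measurable
choice of subgradient. Except in Theorem~\ref{th:moment}, we impose the
following.

\medskip\noindent
\textbf{Assumption (B).} \textit{Almost surely, $\|u_i(x)\|_*\le1$ for all
$x\in X$.}
\medskip

A radius $R$ and a bound $L$ would multiply all errors by $LR$. Under (B) the
function $f$ is $1$-Lipschitz. If $\xi$ is uniform on $[0,1]$ and independent of
$Z_i$, integration along a segment gives
\begin{equation}\label{segment}
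\E\,\langle u_i(x+\xi(y-x)),\,y-x\rangle=f(y)-f(x),\qquad x,y\in X.
\end{equation}

A \emph{method} produces estimates $x_t\in X$, $t\ge0$, as measurable functions
of the first $t$ observed losses, their subgradients and independent random
numbers. Expectations include these random numbers. The lower bounds allow
unlimited use of each observed loss. Our algorithm uses at most one subgradient
per sample and no function values.

A method is \emph{monotone from time $s$} if the inequality in \eqref{mono}
holds for all $t\ge s$ and all problems of the class. The time $s$ does not
depend on the problem. \emph{Monotone} means monotone from time $0$. We write
$\Err_t$ for the supremum of $\E f(x_t)-f^*$ over the problems satisfying (B).

For $0<\delta\le1/2$, let $M(\delta)$ be the least size of a set
$A=-A\subset X$ with $(1-\delta)X\subset\conv A$. Then
\begin{equation}\label{Mbounds}
2N\le M(\delta)\le2(3/\delta)^N .
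\end{equation}
Indeed, $A$ must span $\RR^N$, and a symmetrized $\delta$-net of $X$ is
admissible. Define
\begin{equation}\label{Psi}
\Psi(t)=\sup_{0<\delta\le1/2}\ \delta\,
\min\Bigl\{1,\sqrt{\frac{\ln M(\delta)}{t}}\Bigr\},\qquad t\ge1 .
\end{equation}
The letters $c$ and $C$ denote positive absolute constants, which may change
from line to line.

\head{3. Guarded IMD algorithm. Main results.}

Let $V:X\to[0,\overline V]$ be a lower semicontinuous proxy function that is
$\alpha$-strongly convex for $\|\cdot\|$. It satisfies Assumption (L) of
\cite{Nazin}; see \cite{JNTV}. The IMD algorithm starts from $\zeta_0=0$ and the
minimizer $x_0$ of $V$. With $\beta_t=\sqrt{(t+1)/(\alpha\overline V)}$, it sets
\[
\zeta_t=\zeta_{t-1}+u_t(x_{t-1}),\qquad
x_t=\frac{t\,x_{t-1}}{t+1}+\frac1{t+1}\,
\arg\min_{x\in X}\{\langle\zeta_t,x\rangle+\beta_tV(x)\}.
\]
By Theorem~1 and Corollary~1 of \cite{Nazin}, under (B) and for $n\ge1$,
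\begin{equation}\label{nazin}
\E f(x_n)-f^*\le2\sqrt{\overline V/\alpha}\ \frac{\sqrt{n+2}}{n+1}
\le2\sqrt{\frac{\overline V}{\alpha n}} .
\end{equation}

For each $j\ge1$, fix a set $A_j$ attaining $M_j=M(2^{-j})$, and put
\[
X_j=(1-2^{-j})X,\qquad f_j^*=\min_{X_j}f,\qquad B_j=2^jM_j,\qquad
K=3+4\sqrt{\ln M_1}.
\]
Let $\pi$ be the mixture of the uniform laws on the sets $A_j$ with weights
$2^{-j}$. As the proxy function on $X\subset2\conv A_1$, take
\[
V(x)=\min\Bigl\{\sum_{v\in A_1}p_v\ln(M_1p_v):\ p_v\ge0,\ \sum_vp_v=1,\
2\sum_vp_vv=x\Bigr\}.
\]
Negative entropy is $1$-strongly convex for the $\ell_1$ norm, and the map
$p\mapsto2\sum p_vv$ is $2$-Lipschitz. So we may take $\alpha=1/4$ and
$\overline V=\ln M_1$.

The algorithm works in stages of sizes $n_1<n_2<\dots$, and we put $n_0=0$. It
uses three operations. Every call has its own block of samples and its own
random numbers.

\medskip\noindent
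\emph{Descent.} Run IMD for $n$ steps on the loss $Q((1-2^{-j})x,z)$ and
multiply the result by $1-2^{-j}$. Call this point $\IMD_n(j)\in X_j$. We allow
$j=\infty$, with $X_\infty=X$. By \eqref{nazin},
\begin{equation}\label{descent}
\E f(\IMD_n(j))\le f_j^*+(K-3)/\sqrt n .
\end{equation}

\noindent
\emph{Vote.} Given $y\in X$, for $i=1,\dots,2n-1$ draw $\xi_i$ uniformly from
$[-1,1]$, and then a sign $\sigma_i\in\{-1,1\}$ with conditional mean
$\frac12\langle u_i(\xi_iy),y\rangle$. Put
$\Vote_n(y)=-y\,\sign\sum_i\sigma_i$. Let $\Vote_0(y)=\pm y$ with a fair sign.

\medskip\noindent
\emph{Reserve point.} For $k\ge0$ let $b_k=\frac14+\frac1{4(k+1)}$. With
probability $b_k$, the point $D_k$ is drawn from $\pi$. With probability $1/4$,
it is $\Vote_{n_k}(v)$ for $v$ uniform on $A_1$. Otherwise $D_k=0$.

\medskip\noindent
\textbf{Guarded IMD algorithm.} Start with $q_0=1$, $\ell_0=0$, $y_0=0$ and
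$\hat x_0=D_0$. Stage $k\ge1$ has three steps.
\begin{enumerate}
\item Compute $y=\IMD_{n_k}(\infty)$. With independent $v_i\sim\pi$ and $\xi_i$
uniform on $[0,1]$, compute
\[
S_k=\frac1{n_k}\sum_{i=1}^{n_k}\langle u_i(y+\xi_i(v_i-y)),\,v_i-y\rangle .
\]
Let $j_k$ be the largest $j\ge1$ with
\[
S_k\sqrt{n_k}\ge\tau_{k,j}:=64K+4\sqrt{\ln(kB_j)},
\]
and let $j_k=0$ if there is none.
\item If $j_k=0$, keep $(q_k,\ell_k,y_k)=(q_{k-1},\ell_{k-1},y_{k-1})$.
Otherwise set
\[
q_k=\rho\,q_{k-1},\qquad \ell_k=\max\{\ell_{k-1},j_k\},\qquad
y_k=\Vote_{n_k}(\IMD_{n_k}(\ell_k)).
\]
\item Let $\hat x_k=D_k$ with probability $q_k$, and $\hat x_k=y_k$ otherwise.
\end{enumerate}
Stage $k$ is allotted $7n_k$ samples, and unused ones are discarded. The
estimate $x_t$ is $\hat x_k$, where $k$ is the number of stages completed by
time $t$. There are two schedules.
\begin{itemize}
\item[(a)] \emph{Given horizon $T$}: one stage, with $n_1=\lfloor T/7\rfloor$
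and $\rho=0$ (no stage if $T<7$).
\item[(b)] \emph{No horizon}: $n_k=4^k$ for all $k\ge1$, and $\rho=1/2$.
\end{itemize}

\begin{theorem}\label{th:upper}
Let $X$ be the unit ball of a norm in $\RR^N$, and let Assumption (B) hold. The
guarded IMD algorithm is monotone under both schedules. Under (a),
$\Err_T\le C\Psi(T)$. Under (b), for all $t\ge1$,
\[
\Err_t\le C\Bigl(\Psi(t)+\sqrt{\frac{\ln\ln(t+2)}{t}}\Bigr).
\]
\end{theorem}

The last square root is at most $2\Psi(t)$ as long as $\ln(t+2)\le M(1/2)$.

\begin{theorem}\label{th:lower}
Let $X$ be the unit ball of a norm in $\RR^N$, and let $t\ge1$. If a method
satisfies $\E f(x_t)\le\E f(x_0)$ on all problems with (B), then
$\Err_t\ge c\Psi(t)$.
\end{theorem}

\begin{corollary}\label{cor:rate}
Under (B), for every norm, every $N$ and every $t\ge1$,
\[
c\,\Psi(t)\le\inf_{\text{\rm monotone methods}}\Err_t\le C\,\Psi(t).
\]
This is of order $\min\{1,\sqrt{\ln(2N)/t}\}$ for the $\ell_1$ ball. For the
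$\ell_r$ ball with $1<r\le2$, it is of order $\min\{1,\sqrt{N/t}\}$, with
constants depending only on $r$.
\end{corollary}

On the $\ell_1$ ball, the usual rate of mirror descent is thus preserved. On the
Euclidean ball, \eqref{nazin} with $V(x)=\|x\|^2/2$ gives $\sqrt{2/t}$, so
monotonicity multiplies the required number of samples by order $N$. A short
initial period without monotonicity does not remove the dimension.

\begin{theorem}\label{th:late}
Let $X$ be the Euclidean unit ball in $\RR^N$, let $0\le s<t$, and let
$16(s+1)\le N$. If a method satisfies $\E f(x_t)\le\E f(x_s)$ on all problems
with (B), then
\[
\Err_t\ge\frac1{700\sqrt{s+1}}\,\min\Bigl\{1,\sqrt{\frac Nt}\Bigr\}.
\]
\end{theorem}

For $t\le N$ this order is attained by stopping IMD at time $s$.
Theorems~\ref{th:lower} and~\ref{th:late} remain true if both the hypothesis and
the supremum in $\Err_t$ are restricted to one loss known to the method, the
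hinge loss
\begin{equation}\label{hinge}
Q(x,(a,b))=(\langle a,x\rangle+b)_+,\qquad\|a\|_*\le1,\quad|b|\le1 .
\end{equation}

\begin{corollary}\label{cor:hilbert}
(i) Suppose that, under (B), a method on the Euclidean unit ball in $\RR^N$ is
monotone from time $s$ and has $\Err_t\le\Gamma/\sqrt t$ for all $t\ge1$, where
$\Gamma\ge1$. Then $s+1\ge N/(700\Gamma)^2$.

(ii) For the loss \eqref{hinge} on the unit ball of the infinite-dimensional
space $\ell_2$, every method that is monotone from time $s$ has worst-case error
at least $1/(700\sqrt{s+1})$ at all times $t>s$.
\end{corollary}

In (ii) the loss is bounded, convex and Lipschitz, and the averaged stochastic
subgradient method has error $O(1/\sqrt t)$. So the transformation of \cite{BDK}
has no analogue for general losses of this kind.

The bound \eqref{nazin} needs only $\sup_x\E\|u_i(x)\|_*^2\le1$. For monotone
methods this is not enough, even when $N=1$.

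\begin{theorem}\label{th:moment}
Let $X$ be the unit ball of a norm in $\RR^N$, and let $\|g\|_*=1$. Consider the
problems with $Q(x,z)=|z|+z\langle g,x\rangle$, $z\in\RR$, and $\E Z^2\le1$. If a
method is monotone from time $s$ on these problems, then $\E f(x_t)=\E f(x_s)$
for all $t\ge s$ on each of them. On at least one of them, the mean error does
not tend to zero.
\end{theorem}

\begin{remark}\rm
The lower bounds cover methods whose estimates are their query points, such as
IMD. The guarded algorithm is not of this kind, and we do not know whether such
a method can be monotone at the rate $\Psi$. We also do not know whether the
term with $\ln\ln$ can be removed. The results count samples and make no claim
about arithmetic cost.
\end{remark}

\head{4. Proofs of the lower bounds}

Let $g_1,\dots,g_m$ lie in the dual unit ball, and suppose that
$\frac1m\sum_ig_i=\gamma g$ with $\gamma>0$ and $\|g\|_*=1$. For
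$\theta\in[0,1]$, let $P_\theta$ be the problem with the random loss
$1-\sigma\langle g_I,x\rangle$. Here $I$ is uniform on $\{1,\dots,m\}$ and
$\sigma$ is an independent sign with mean $\theta$. On $X$ this loss has the
form \eqref{hinge}. The error of a point $x$ in $P_\theta$ is
$\theta\gamma(1-\langle g,x\rangle)$.

\begin{lemma}\label{lem:cap}
Let $0\le s<t$, $0<\delta\le1/2$ and $0<p<1$. Suppose that
$\E f(x_t)\le\E f(x_s)$ on all problems with the loss \eqref{hinge}, and that
the event $\langle g,x_s\rangle>1-\delta$ has probability at most $p$ under
$P_0$. Then, on some problem $P_\theta$,
\[
\E f(x_t)-f^*\ge\gamma\,\delta\,(1-p^{1/4})
\min\Bigl\{1,\sqrt{\frac{\ln(1/p)}{2t}}\Bigr\}.
\]
\end{lemma}

\pf{Proof}
Put $\phi(x)=\delta^{-1}(\langle g,x\rangle-1+\delta)_+$, which lies in $[0,1]$
on $X$. Consider the problem whose loss is $\delta\phi$ with probability
$\lambda>0$ and is drawn from $P_0$ otherwise. Its objective is
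$1-\lambda+\lambda\delta\phi$, so $\E\phi(x_t)\le\E\phi(x_s)$ on this problem.
The law of its first $t$ samples is within $\lambda t$ of their law under $P_0$
in total variation. Letting $\lambda\to0$ gives
\[
\E_0\phi(x_t)\le\E_0\phi(x_s)\le p .
\]
Take $\theta^2=\min\{1,\ln(1/p)/(2t)\}$. The likelihood ratio of
$(\sigma_i,I_i)_{i\le t}$ under $P_\theta$ and $P_0$ is
$\prod_i(1+\theta\sigma_i)$. Its second moment under $P_0$ is
$(1+\theta^2)^t\le p^{-1/2}$. Since $\phi^2\le\phi$, the Cauchy--Schwarz
inequality gives $\E_\theta\phi(x_t)\le p^{1/4}$. It remains to use
$1-\langle g,x\rangle\ge\delta(1-\phi(x))$.
\done

\begin{remark}\rm
If $x_0$ is not random, it misses one of two opposite caps. For a monotone
method the lemma then gives $\Err_t\ge1/2$ for all $t\ge1$. In particular, IMD
itself is not monotone.

Exactness in \eqref{mono} matters. If an increase by $\eta\in(0,\delta]$ is
tolerated, take $\lambda=\sqrt{\eta/(\delta t)}$ in the proof. The lemma then
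holds with $p+3\sqrt{\eta t/\delta}$ in place of $p$, provided this number is
below~$1$.
\end{remark}

\pf{Proof of Theorem~\ref{th:lower}}
Fix $\delta\in(0,1/2]$ and put
\[
p=\inf_{\|g\|_*=1}\PP\{\langle g,x_0\rangle>1-\delta\}.
\]
Opposite caps are disjoint, so $p\le1/2$. We claim that
\begin{equation}\label{capvertex}
\ln(1/p)\ge c\ln M(\delta).
\end{equation}
We may assume $p>0$. The matrix $\Sigma=\E\,x_0x_0^T$ satisfies
$g^T\Sigma g\ge2p(1-\delta)^2\|g\|_*^2\ge\frac p2\|g\|_*^2$ for all $g$. Hence,
for $x\in X$,
\[
x^T\Sigma^{-1}x=\sup_{g\ne0}\frac{\langle g,x\rangle^2}{g^T\Sigma g}\le\frac2p .
\]
Substituting $x=x_0$ and taking the expectation gives $N\le2/p$.

We use the $\varepsilon$-net theorem for half-spaces \cite{HW,BEHW}. For any
probability measure on $\RR^N$ and $0<p\le1/2$, it provides at most
$CNp^{-1}\ln(1/p)$ points of the support that meet every open half-space of
measure at least $p$. For the law of $x_0$, this gives a set $A\subset X$ with
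$\max_{v\in A}\langle g,v\rangle>1-\delta$ whenever $\|g\|_*=1$. Thus
$(1-\delta)X\subset\conv A$, and $M(\delta)\le2|A|\le Cp^{-3}$. Since $p\le1/2$,
\eqref{capvertex} follows.

For each $p'\in(p,1)$ some cap has probability at most $p'$. Apply
Lemma~\ref{lem:cap} to it with $m=1$ and $s=0$, and let $p'\downarrow p$. By
\eqref{capvertex}, $\Err_t\ge c\,\delta\min\{1,\sqrt{\ln M(\delta)/t}\}$. Now
take the supremum over $\delta$.
\done

\pf{Proof of Theorem~\ref{th:late}}
Let $m=16(s+1)$, and let $g_1,\dots,g_m$ be a uniformly random orthonormal
system in $\RR^N$. Then $\gamma=m^{-1/2}$ and $g=m^{-1/2}\sum_ig_i$.

Run the method on $P_0$. Condition on its random numbers, on
$(\sigma_i,I_i)_{i\le s}$ and on the vectors $g_{I_1},\dots,g_{I_s}$. This fixes
$x_s$. The part of $g$ formed by these vectors has norm at most
$\sqrt{s/m}<1/4$. The remaining part is uniform on a sphere of radius at most
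$1$ in their orthogonal complement, whose dimension is at least $15N/16$.

For $\omega$ uniform on the unit sphere of $\RR^n$ and $\|x\|\le1$, we have
$\PP\{\langle\omega,x\rangle\ge1/4\}\le e^{-n/32}$ \cite[Lemma~2.2]{Ball}.
Therefore
\[
\PP\{\langle g,x_s\rangle>1/2\}\le e^{-15N/512}\le e^{-N/36}.
\]
The same bound holds for some fixed orthonormal system. Apply
Lemma~\ref{lem:cap} to this system with $\delta=1/2$ and $p=e^{-N/36}$. As
$N\ge16$, we have $1-p^{1/4}>1/10$. So
$\Err_t\ge(80\sqrt{s+1})^{-1}\min\{1,\sqrt{N/(72t)}\}$, and $80\sqrt{72}<700$.
\done

\pf{Proof of Corollary~\ref{cor:hilbert}}
In (i), either $16(s+1)>N$, or Theorem~\ref{th:late} applies with $t=N$. In
(ii), take $N\ge\max\{t,16(s+1)\}$ and restrict $a$ in \eqref{hinge} to $\RR^N$.
Projecting the estimates onto $\RR^N$ does not change their losses, so
Theorem~\ref{th:late} applies.
\done

\pf{Proof of Theorem~\ref{th:moment}}
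Fix $t>s$. For a law $P$ of $Z$ with a finite second moment, let $\mu(P)$ be its
mean and let $\Phi(P)=\E_P\langle g,x_t-x_s\rangle$. This is the integral of a
fixed bounded function of $z_1,\dots,z_t$ against $P^{\otimes t}$. So $\Phi$ is
continuous in total variation and polynomial along mixtures. Monotonicity gives
$\mu(P)\Phi(P)\le0$ whenever $\E_PZ^2\le1$. We show in three steps that
$\Phi\equiv0$.

First let $\mu(P)=0$ and $\E_PZ^2\le1$. Mix $P$ with an atom of weight
$\lambda\to0$, placed once at $1$ and once at $-1$. This gives $\Phi(P)\le0$ and
$\Phi(P)\ge0$.

Next let $\mu(P)=0$, with any finite second moment. Mix $P$, taken with weight
$\lambda$, with an atom at $0$. By the first step, the resulting polynomial in
$\lambda$ vanishes for small $\lambda>0$. Hence it vanishes at $\lambda=1$.

Finally, mix a general $P$ with an atom of weight $\lambda$ at
$-(1-\lambda)\mu(P)/\lambda$. The mixture has mean zero and tends to $P$ in
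total variation as $\lambda\to0$. Thus $\Phi(P)=0$, and $\E f(x_t)=\E f(x_s)$.

Consider the two laws on $\{-1,1\}$ with means $1/2$ and $-1/2$. Zero error at
time $s$ requires $\langle g,x_s\rangle=-1$ almost surely for the first, and
$\langle g,x_s\rangle=1$ for the second. The laws are equivalent, so one of the
two errors is positive, and it stays constant.
\done

\head{5. Proof of the upper bounds}

In this section we subtract a constant so that $f(0)=0$. Put
\[
\fe(y)=\frac{f(y)+f(-y)}2,\qquad \fo(y)=\frac{f(y)-f(-y)}2,
\]
\[
\Delta=-f^*,\qquad J=\int f\,d\pi=\int\fe\,d\pi,\qquad G=J+\Delta\le2 .
\]
The even part $\fe$ is convex and nonnegative, and $|\fo|\le1$. We have
\begin{equation}\label{parts}
|\fo|\le\fe+\Delta\ \text{ on }X,\qquad
\fe\le B_jJ\ \text{ on }\conv A_j,\qquad
f_j^*\le f^*+2^{-j}\Delta .
\end{equation}
The first inequality holds because $\fe(y)-|\fo(y)|=\min\{f(y),f(-y)\}\ge f^*$.
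The second holds because each point of $A_j$ has $\pi$-measure at least $1/B_j$.
The third follows from convexity on the segment from $0$ to a minimizer. We also
note that $K>6$ and $M_1\le e^{K^2/16}$.

Let $\psi_n(b)$ be the mean of the majority of $2n-1$ independent signs with
mean $b$, and let $\psi_0=0$.

\begin{lemma}\label{lem:vote}
For $y\in X$ and $n\ge0$,
\begin{gather}
\E f(\Vote_n(y))=\fe(y)-|\fo(y)|\,\psi_n(|\fo(y)|/2),\label{v1}\\
-\Delta(\Delta+\fe(y))\sqrt n\le\E f(\Vote_n(y))\le\fe(y).\label{v2}
\end{gather}
For $n\ge1$, $0\le n'\le n/2$ and $0\le b\le1/2$,
\begin{gather}
\E f(\Vote_n(y))\le f(y)+3/\sqrt n,\label{v3}\\
\psi_n(b)-\psi_{n'}(b)\ge\tfrac14\,b\sqrt n\,e^{-2nb^2}.\label{v4}
\end{gather}
\end{lemma}

\pf{Proof}
By \eqref{segment}, the signs in the vote have mean $\fo(y)/2$. They are
independent, and $f(\pm y)=\fe(y)\pm\fo(y)$. This proves \eqref{v1}.

Adding two signs to $2i-1$ signs changes the majority only if the old sum is
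$\mp1$ and both new signs are $\pm1$. Hence
$\psi_{i+1}(b)-\psi_i(b)=b\,\kappa_i(1-b^2)^i$, where
$\kappa_i=\binom{2i}i4^{-i}$, and
\[
\psi_n(b)=b\sum_{i=0}^{n-1}\kappa_i(1-b^2)^i .
\]
The numbers $\kappa_i$ decrease, $\kappa_i\le(i+1)^{-1/2}$, and
$\kappa_n\ge1/(2\sqrt n)$. Together with $1-b^2\ge e^{-2b^2}$, this gives
\eqref{v4} and $0\le\psi_n(b)\le\min\{1,2b\sqrt n\}$.

Now let $b=|\fo(y)|/2$. By \eqref{parts}, the right side of \eqref{v1} is at
least
\[
\fe(y)-(\fe(y)+\Delta)\psi_n(b)\ge-\Delta\,\psi_n(b)\ge-\Delta\,|\fo(y)|\sqrt n,
\]
and \eqref{v2} follows. The right side of \eqref{v1} also equals
$\min\{f(y),f(-y)\}+2b(1-\psi_n(b))$. By Hoeffding's inequality, the last term
is at most $4b\,e^{-nb^2/2}\le3/\sqrt n$. This proves \eqref{v3}.
\done

Call stage $k$ \emph{weak} if $G\sqrt{n_k}<16K$, and \emph{strong} otherwise.
This depends on the problem and is not random. The weak stages come first. Put
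\[
d_k=\E f(D_k),\qquad U_k=J+\Delta^2\sqrt{n_k}.
\]

\begin{lemma}\label{lem:reserve}
The sequence $d_k$ is nonincreasing, and for all $k\ge0$ and $j\ge1$,
\begin{equation}\label{r1}
d_k\le J,\qquad d_k-f_j^*\ge G/4 .
\end{equation}
At a weak stage $k\ge1$,
\begin{equation}\label{r2}
d_{k-1}-d_k\ge k^{-2}e^{-257K^2}U_k .
\end{equation}
\end{lemma}

\pf{Proof}
By \eqref{v1},
\begin{equation}\label{dk}
d_k=b_kJ+\frac1{4M_1}\sum_{v\in A_1}
\bigl[\fe(v)-|\fo(v)|\,\psi_{n_k}(|\fo(v)|/2)\bigr].
\end{equation}
Every term is nonincreasing in $k$. The mean of $\fe$ over $A_1$ is at most
$2J$, each bracket is at least $-\Delta$, and $1/4\le b_k\le1/2$. So
$(J-\Delta)/4\le d_k\le J$. Since $f_j^*\le-\Delta/2$, this proves \eqref{r1}.

Let stage $k$ be weak. The first term of \eqref{dk} decreases by at least
$J/(8k^2)$. Put $g=\E u_1(0)$. Then $f(x)\ge\langle g,x\rangle$ on $X$, so
$\Delta\le\|g\|_*$. Since $\frac12X\subset\conv A_1$, some $v\in A_1$ satisfies
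\[
\fe(v)+\fo(v)=f(v)\ge\langle g,v\rangle\ge\Delta/2 .
\]

If $\fe(v)\ge\Delta/4$, then $\Delta\le8M_1J$ by \eqref{parts}. Hence
$U_k\le(1+128KM_1)J$, and the decrease of the first term gives \eqref{r2}.

Otherwise $b=\fo(v)/2$ lies in $[\Delta/8,\,5\Delta/8]$. By \eqref{v4}, the term
of \eqref{dk} belonging to $v$ decreases by at least
\[
\frac{b^2\sqrt{n_k}}{8M_1}\,e^{-2n_kb^2}
\ge\frac{\Delta^2\sqrt{n_k}}{512M_1}\,e^{-256K^2}.
\]
Add $J/(8k^2)$ and use $512M_1\le e^{K^2}$ to obtain \eqref{r2}.
\done

\begin{lemma}\label{lem:test}
The statistics $S_1,S_2,\dots$ are independent, $|S_k|\le2$, and
\begin{equation}\label{t1}
\E(G-S_k)_+\le K/\sqrt{n_k}.
\end{equation}
At a weak stage $k$, for all $j\ge1$,
\begin{equation}\label{t2}
\PP\{j_k\ge j\}\le\varepsilon\,(kB_j)^{-2},\qquad\varepsilon=e^{-288K^2}.
\end{equation}
In particular, with probability at least $1/2$, $j_k=0$ at all weak stages.
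\end{lemma}

\pf{Proof}
Step 1 uses fresh data and does not depend on earlier stages. Given its point
$y$, the statistic $S_k$ is an average of $n_k$ independent variables in
$[-2,2]$. By \eqref{segment}, their mean is $G-(f(y)-f^*)$. The conditional
standard deviation of $S_k$ is at most $2/\sqrt{n_k}$, so \eqref{descent} gives
\eqref{t1}.

The conditional mean never exceeds $G$, and $\tau_{k,j}$ increases with $j$. At
a weak stage, Hoeffding's inequality therefore gives
\[
\PP\{j_k\ge j\}\le\exp\bigl(-(\tau_{k,j}-16K)^2/8\bigr)
\le\exp\bigl(-288K^2-2\ln(kB_j)\bigr).
\]
The last claim follows by summing over $k$ with $j=1$.
\done

\pf{Proof of Theorem~\ref{th:upper}: monotonicity}
Let $r_k=\E[f(y_k)\mid S_1,S_2,\dots]$. Steps 2 and 3 use data independent of
the tests. Hence $q_k$, $\ell_k$ and $r_k$ are functions of $S_1,\dots,S_k$, and
\[
F_k:=\E f(\hat x_k)=\E\,[q_kd_k+(1-q_k)r_k].
\]
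Consequently,
\begin{equation}\label{step}
F_k-F_{k-1}=-(d_{k-1}-d_k)\,\E q_{k-1}+\E H_k,
\end{equation}
where
\[
H_k=[q_kd_k+(1-q_k)r_k]-[q_{k-1}d_k+(1-q_{k-1})r_{k-1}].
\]
Note that $H_k=0$ when $j_k=0$. The estimate changes only at the end of a stage,
so it suffices to show that \eqref{step} is nonpositive.

\emph{Strong stage.} Suppose that $j_k\ge1$, and write $\ell=\ell_k$. By
\eqref{descent} and \eqref{v3}, $r_k\le f_\ell^*+K/\sqrt{n_k}$. Also
$r_{k-1}\ge f_\ell^*$, because $y_{k-1}\in X_\ell$. By \eqref{r1} and
$\rho\le1/2$,
\[
H_k\le\frac K{\sqrt{n_k}}-(1-\rho)\,q_{k-1}(d_k-f_\ell^*)
\le\frac K{\sqrt{n_k}}-\frac{G\,q_{k-1}}8 .
\]
Let $k_0\le k$ be the first strong stage. If $j_i=0$ at all weak stages, then
$q_{k-1}\ge\sqrt{n_{k_0}/n_k}$ under either schedule. By Lemma~\ref{lem:test},
\[
\frac G8\,\E q_{k-1}\ge\frac{G\sqrt{n_{k_0}}}{16\sqrt{n_k}}
\ge\frac K{\sqrt{n_k}} .
\]
Since $q_{k-1}$ is independent of $j_k$, we get $\E H_k\le0$. As
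$d_k\le d_{k-1}$, the right side of \eqref{step} is nonpositive.

\emph{Weak stage.} Consider the event $\{j_k\ge1,\ \ell_k=j\}$. On it, each of
$y_{k-1}$ and $y_k$ is either $0$ or the result of $\Vote_n$, with $n\le n_k$,
at a point of $X_j\subset\conv A_j$. Use \eqref{parts}, \eqref{v2} and
$\Delta\sqrt{n_k}\le16K$. They show that $r_{k-1}$ and $r_k$ lie in the interval
\[
\bigl[-\Delta^2\sqrt{n_k}-16KB_jJ,\ B_jJ\bigr].
\]
So does $d_k$, by \eqref{r1}, \eqref{dk} and the same bound for votes at points
of $A_1$. Both brackets in $H_k$ are convex combinations of these numbers. Hence
$H_k\le17KB_jU_k$ on this event.

All earlier stages are weak too. By independence and \eqref{t2},
\[
\PP\{j_k\ge1,\ \ell_k=j\}\le\PP\{j_k\ge j\}
+\PP\{j_k\ge1\}\sum_{i<k}\PP\{j_i\ge j\}\le2\varepsilon(kB_j)^{-2}.
\]
Since $\sum_j1/B_j\le1/2$, we obtain $\E H_k\le17K\varepsilon k^{-2}U_k$.
Lemma~\ref{lem:test} also gives $\E q_{k-1}\ge1/2$. By \eqref{r2} and
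\eqref{step},
\[
F_k-F_{k-1}\le k^{-2}U_k\bigl(17Ke^{-288K^2}-\tfrac12e^{-257K^2}\bigr)\le0 .
\]
\done

\pf{Proof of Theorem~\ref{th:upper}: accuracy}
By monotonicity and \eqref{r1}, $F_{k-1}-f^*\le d_0-f^*\le G$. On $\{j_k=0\}$,
the conditional mean of $f(\hat x_k)$ is at most
$q_{k-1}d_{k-1}+(1-q_{k-1})r_{k-1}$. This variable is independent of $j_k$ and
has mean $F_{k-1}$. So the event $\{j_k=0\}$ contributes at most
$G\,\PP\{j_k=0\}$ to the error. On $\{j_k\ge1\}$, by \eqref{descent},
\eqref{parts} and \eqref{v3}, the conditional error is at most
$q_kG+2^{-j_k}\Delta+K/\sqrt{n_k}$. Thus
\begin{equation}\label{acc}
F_k-f^*\le G\,\E2^{-j_k}+G\,\E[q_k\mathbf 1_{\{j_k\ge1\}}]+K/\sqrt{n_k}.
\end{equation}

By the definition of $j_k$,
\begin{equation}\label{Gsplit}
G\le(G-S_k)_++\min\{2,\ \tau_{k,j_k+1}/\sqrt{n_k}\}.
\end{equation}
Multiply by $2^{-j_k}$ and use \eqref{t1}. Since
$\tau_{k,j}\le64K+4\sqrt{\ln k}+4\sqrt j+4\sqrt{\ln M_j}$, we get
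\[
G\,\E2^{-j_k}\le\frac K{\sqrt{n_k}}
+2\sup_{j\ge1}2^{-j}\min\Bigl\{2,\frac{\tau_{k,j}}{\sqrt{n_k}}\Bigr\}
\le C\Bigl(\Psi(n_k)+\frac{K+\sqrt{\ln k}}{\sqrt{n_k}}\Bigr).
\]

The second term of \eqref{acc} vanishes under schedule (a), and also when $G=0$.
Under schedule (b) with $G>0$, put $\Lambda=K+\tau_{k,1}\ge G$. By \eqref{t1}
and \eqref{Gsplit}, $\PP\{j_i=0\}\le2^{-i}\Lambda/G$ for $i\le k$. Let $i_0\ge0$
be the largest integer with $2^{i_0}\le\Lambda/G$. Then
$\sum_{i>i_0}2^{-i}\Lambda/G<2$, and independence gives
\[
\E q_k=2^{-k}\prod_{i=1}^k\bigl(1+\PP\{j_i=0\}\bigr)
\le2^{-k}\,2^{i_0}e^2\le\frac{e^2\Lambda}{G\sqrt{n_k}} .
\]
So the second term of \eqref{acc} is at most $C(K+\sqrt{\ln k})/\sqrt{n_k}$.

The error never exceeds $2$. Also $K\le8\sqrt{\ln M_1}$, so
$\min\{1,K/\sqrt n\}\le16\Psi(n)$. We conclude that
\[
F_k-f^*\le C\bigl(\Psi(n_k)+\sqrt{(\ln k)/n_k}\,\bigr).
\]
By \eqref{Psi}, $\Psi(n)\le\sqrt{t/n}\,\Psi(t)$ for $n\le t$. Under (a) with
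$T\ge7$, we have $k=1$ and $T\le14n_1$. Under (b) with $t\ge28$, the last
completed stage satisfies $t\le38n_k$ and $k\le\ln t$. For smaller $T$ or $t$,
the claims hold because $\Psi$ is at least an absolute constant there.
\done

\pf{Proof of Corollary~\ref{cor:rate}}
The first claim combines Theorems~\ref{th:upper} and~\ref{th:lower}. For the
$\ell_1$ ball, $M(\delta)=2N$. For every norm, \eqref{Mbounds} gives
$\Psi(t)\le C\min\{1,\sqrt{N/t}\}$.

Let $1<r\le2$ and $B=4^{1/(r-1)}$. Take $g=N^{1/r-1}\sigma$, where $\sigma$ is a
vector of independent fair signs, so that $\|g\|_*=1$. Fix $v\in X$. Its
coordinates with $|v_i|>BN^{-1/r}$ contribute at most $B^{1-r}=1/4$ to
$\langle g,v\rangle$. The other coordinates satisfy
$\sum g_i^2v_i^2\le B^{2-r}/N$. By Hoeffding's inequality,
$\PP\{\langle g,v\rangle\ge1/2\}\le\exp(-N/(32B^{2-r}))$. For every $g$, some
$v\in A_1$ has $\langle g,v\rangle\ge1/2$. Hence $\ln M(1/2)\ge N/(32B^{2-r})$,
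which gives the matching lower bound on $\Psi$.
\done

\end{document}
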